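\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname=\relax
\expandafter\let\csname endequation*\endcsname=\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vm}{v_{\max}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Uniform bounds for the eigenvector moments of Gaussian structured random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ matrices $H=W\tilde HW+D$, where $W$ and $D$ are real and diagonal, $W$ is invertible, and $\tilde H$ belongs to the Gaussian Orthogonal ($\beta=1$) or Unitary ($\beta=2$) Ensemble. For $\beta=2$, Truong and Ossipov obtained by supersymmetry a large-$N$ formula for the moments of order $2q$ of the eigenvector components. We prove a finite-$N$ version whose constants depend on $q$ alone. It holds at every energy where the saddle-point equations are solvable, including edges, cusps and energies with localized states. Once a common bounded factor is removed, the logarithmic errors of the formula at the $N$ sites have a bounded sum of fourth powers. This is true for $0<q<1+\beta/2$, and for every $q>0$ if $W$ is scalar or no site carries more than $1/(2q)$ of the predicted intensity. In this generality neither the power four nor the threshold $1+\beta/2$ can be improved. The moments summed over the sites are determined up to a constant factor for all $q>0$, without the last two conditions. For $D=0$ and Gaussian $W$ of size $N^\gamma$ we find the scaling exponents at unit energy for all $\gamma,q>0$, and the limiting moments with $q>1$ for $\gamma\ge1$.
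\end{abstract}

\maketitle

\section{Introduction}

An eigenvector of the Gaussian Orthogonal or Unitary Ensemble (GOE, GUE) is uniformly distributed on the sphere, so its components are nearly independent Gaussian variables. When an ensemble has a preferred basis, one expects the same fluctuations multiplied by a deterministic envelope. The purpose of this paper is to determine how accurate this picture is when the structure of the matrix is arbitrary. We work with the model
\begin{equation}\label{model}
H=W\tilde HW+D,\qquad W=\mathrm{diag}(w_i),\quad D=\mathrm{diag}(d_i),
\end{equation}
where $\tilde H$ is an $N\times N$ GOE or GUE matrix. It contains the Rosenzweig--Porter model \cite{KKCA}, spiked matrices and matrices with a variance profile of product form. Its eigenvectors may be ergodic, fractal or localized.

Truong and Ossipov \cite{TO}, extending \cite{TO1,TO2}, found for the GUE case and integer $q$ that the mean of $|\psi_n|^{2q}$ at energy $E$ is asymptotically $\Gamma(q+1)v_n^q$, with an explicit profile $v_n$. Their derivation is a supersymmetric saddle-point calculation without an error estimate. They applied it to a multiplicative analogue of the Rosenzweig--Porter model, conjectured localization beyond its fractal phase, and asked for an extension to the GOE.

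A number of rigorous results are now available. Delocalization is known for variance profiles bounded above and below \cite{AEK}, and non-ergodic delocalization for the Rosenzweig--Porter model \cite{SW}. The eigenvector moment flow \cite{BY} gives Gaussian components in the bulk when $W$ is scalar and $D$ has a regular spectrum \cite{Ben,MY}. Two recent papers are the closest to ours, and both have scalar $W$. Fyodorov, Shcherbina and Shcherbina \cite{FSS} prove that $\sum_n|\psi_n|^{2q}\sim\Gamma(q+1)\sum_nv_n^q$, and find the laws of the extreme components. They treat the GUE case with independent $d_i$ having a smooth density, at bulk energies inside the fractal phase. Cipolloni, Erd\H{o}s and Henheik \cite{CEH} allow any polynomially bounded deformation, and also non-Gaussian entries. They obtain upper bounds on the components and eigenstate thermalization, up to factors $N^{\varepsilon}$.

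Our main result, Theorem~\ref{thm-main}, is a two-sided estimate whose constants do not depend on $N$, $W$, $D$ or $E$. It requires that the saddle point exists and, for the higher local moments with non-scalar $W$, that no single site dominates the profile. It shows that the formula of \cite{TO} is correct within a constant factor at every site. Up to a common normalization, it is correct within a factor $e^{\pm\varepsilon}$ at all but $O(\varepsilon^{-4})$ sites. We assume no regularity of the $d_i$, no bounds on the $w_i$ and no lower bound on the density of states, and we cover both symmetry classes. The entries of $\tilde H$ are Gaussian throughout.

We start from the Kac--Rice density of an eigenpair, as in \cite{Fyo,FSS}; the partial diagonalization of \cite{Osm} leads to the same density. It contains an averaged determinant, which is evaluated in \cite{FSS,Osm} through supersymmetric integrals. The new point is that this determinant need not be evaluated. It is an average of powers of quadratic forms, and we show that all $L^p$ norms of every quadratic form are equivalent under the remaining part of the density.

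Section~\ref{sec-moments} contains the general results and derives the main theorem from two lemmas. Section~\ref{sec-random} applies them to random $W$ and $D=0$, and Section~\ref{sec-concl} lists open questions. The lemmas, and two statements that complement the main theorem, are proved in the appendices.

\section{Moments of the eigenvectors}\label{sec-moments}

Let $\tilde H$ be real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with density proportional to $\exp(-\beta N\,\mathrm{Tr}\,\tilde H^2/4)$. Vectors and matrices are real or complex accordingly. The real numbers $d_i$ and $w_i\ne0$ are fixed. The signs of the $w_i$ do not affect the law of $H$, so in this section $w_i>0$. The law $\mathbf P$ of a normalized eigenvector at energy $E$, taken with a uniform sign or phase, is defined by
\begin{equation}\label{palm}
\mathbf Ef(\psi)=\frac{\sum_\alpha\avg{f(\psi^\alpha)\delta(E-E_\alpha)}}{\sum_\alpha\avg{\delta(E-E_\alpha)}},
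\end{equation}
where $\avg{\dots}$ is the average over $\tilde H$. We use the version that is continuous in $E$, given by Eq.~\eqref{KR} below. The local and total moments are
\[
I_q(n)=\mathbf E|\psi_n|^{2q},\qquad I_q=\sum_nI_q(n).
\]

Put $\Delta_i=(E-d_i-w_i^2t)^2+w_i^4s^2$. We call $E$ \emph{admissible} if the saddle-point equations
\begin{equation}\label{saddle}
t=\frac1N\sum_i\frac{w_i^2(E-d_i-w_i^2t)}{\Delta_i},\qquad 1=\frac1N\sum_i\frac{w_i^4}{\Delta_i}
\end{equation}
have a solution with $t\in\mathbb R$, $s\ge0$ and all $\Delta_i>0$. For $s>0$ they are equivalent to the complex equation of \cite{TO},
\begin{equation}\label{complex}
t+\mathrm is=\frac1N\sum_i\frac{w_i^2}{E-d_i-w_i^2(t+\mathrm is)}.
\end{equation}
Allowing $s=0$ adds the edges and cusps. Define two probability vectors
\begin{equation}\label{profiles}
v_n=\frac{w_n^2/\Delta_n}{\sum_iw_i^2/\Delta_i},\qquad c_n=\frac{w_n^4}{N\Delta_n},
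\end{equation}
and let $\vm=\max_nv_n$. The symbol $\EE$ denotes the expectation over a standard Gaussian vector $g$, with density proportional to $e^{-\beta|g|^2/2}$. We write $e_i=|g_i|^2$ and
\[
m_q=\EE e_i^q=(2/\beta)^q\,\Gamma(q+\beta/2)/\Gamma(\beta/2).
\]
With the saddle-point density of states inserted, the formula of \cite{TO} reads $I_q(n)\approx m_qv_n^q$ for $\beta=2$.

Throughout, $C$ denotes absolute constants, and $C_q$, $C_{p,q}$, etc.\ depend only on their indices. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend at most on the exponents involved.

\begin{theorem}\label{thm-main}
Let $\beta\in\{1,2\}$, $N\ge1$, $q>0$, and let $E$ be admissible.

(a) Suppose that at least one of the following holds:
\[
\text{(i) } q<1+\beta/2;\qquad\text{(ii) } W\text{ is scalar};\qquad\text{(iii) } \vm\le1/(2q).
\]
Then there is a number $\kappa_q>0$, independent of $n$ and equal to $1$ in case (ii), such that
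\begin{equation}\label{main}
\sum_{n=1}^N\left|\ln\frac{I_q(n)}{\kappa_q\,m_q\,v_n^q}\right|^4\le C_q,\qquad|\ln\kappa_q|\le C_q\,\vm^{1/4}.
\end{equation}

(b) Without any of the conditions (i)--(iii),
\begin{equation}\label{total}
C_q^{-1}\le\frac{I_q}{\sum_nv_n^q}\le C_q,\qquad
\mathbf E\left|\frac{\sum_n|\psi_n|^{2q}}{m_q\sum_nv_n^q}-1\right|\le C_q\,\delta_q^{1/4},
\end{equation}
where $\delta_q=\max\{\vm,\ \vm^q/\sum_nv_n^q\}$.
\end{theorem}

Thus the profile determines the fractal dimensions of any sequence of models \eqref{model} at admissible energies. When $\delta_q\to0$, it also gives the exact prefactor, and the sum $\sum_n|\psi_n|^{2q}$ is self-averaging. This extends \cite[Eq.~(2.11)]{FSS} to arbitrary $W$ and $D$ and to the GOE, with a rate. Exceptional sites in (a) cannot be avoided: at the centre of a localized state $I_q(n)$ and $v_n$ are both close to $1$, and the factor $m_q$ is absent.

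We begin the proof with the exact form of $\mathbf P$. Write
\[
H-E=N^{-1/2}WMW,\qquad M=X+A,\quad X=\sqrt N\tilde H,\quad A=\mathrm{diag}(a_i),
\]
where $a_i=\sqrt N(d_i-E)/w_i^2$. The eigenvectors are $\psi=W^{-1}\phi/|W^{-1}\phi|$, where $M\phi=0$ and $|\phi|=1$. We apply the Kac--Rice formula \cite[Ch.~6]{AW} to $(E,\phi)\mapsto M\phi\in\mathbb R\phi\oplus\phi^\perp$, with $\phi$ taken modulo its phase. At a zero the derivative is block triangular. Its Jacobian is $\sqrt N|W^{-1}\phi|^2|\det M_\perp|^\beta$, where $M_\perp$ is the compression of $M$ to $\phi^\perp$. The variable $\phi^*X\phi$ has variance $2/\beta$, the component of $X\phi$ in $\phi^\perp$ is standard Gaussian, and these two and $M_\perp$ are independent. Moreover $\det M_\perp=\phi^*R\phi$, where $R$ is the adjugate matrix of $M$. Hence the intensity of the pairs $(E,\phi)$ is a constant times
\begin{equation}\label{KR}
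|W^{-1}\phi|^2\,\avg{|\phi^*R\phi|^\beta}\,\exp\left(-\frac\beta2|A\phi|^2+\frac\beta4(\phi^*A\phi)^2\right).
\end{equation}
For scalar $W$ and $\beta=2$ this is \cite[Proposition~3.1]{FSS}.

Next we centre this density at the saddle point. Set $\tau=-\sqrt Nt$, $x_i=a_i-\tau$ and $z_i=c_ix_i$. Then Eqs.~\eqref{saddle} and \eqref{profiles} become
\[
c_i=\frac1{x_i^2+Ns^2},\qquad\sum_ic_i=1,\qquad\sum_iz_i=\tau .
\]
In particular $z_i^2=c_i-Ns^2c_i^2\le c_i$. Introduce
\begin{equation}\label{scales}
\omega=\|c\|_2,\qquad b=\frac c\omega,\qquad\frac1\ell=\sqrt\omega+\sqrt Ns\,\omega+|b\cdot z|,\qquad\epsilon_i=\ell\sqrt{c_i}+b_i .
\end{equation}
Each of the three terms of $1/\ell$ is at most $1$. Therefore
\begin{equation}\label{scalebounds}
\ell\ge1/3,\qquad\ell^2z_i^2\le\ell^2c_i\le b_i\le1,\qquad\|b\|_2=1,\qquad\|\epsilon\|_4\le2 .
\end{equation}
Let $\chi_i=\phi_i/\sqrt{c_i}$ and $\eta_i=|\chi_i|^2$. For $k\in\mathbb R^N$ put
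\[
V_k=\sum_ik_i(\eta_i-1),\qquad y=V_z,\qquad S=\sum_iv_i\eta_i .
\]
The sphere $|\phi|=1$ is the ellipsoid $V_b=0$. On it we have $\phi^*A\phi=y+2\tau$ and $|A\phi|^2=|\chi|^2+2\tau y+\text{const}$. The exponential factor in \eqref{KR} thus defines the probability measure
\begin{equation}\label{mu}
\mu(d\chi)\propto\delta(V_b)\exp\left(-\frac\beta2|\chi|^2+\frac\beta4y^2\right)d\chi .
\end{equation}
We write $\mu(f)$ for $\int f\,d\mu$. Since $|W^{-1}\phi|^2$ is proportional to $S$, we obtain
\begin{equation}\label{exact}
\psi_n=\sqrt{\frac{v_n}S}\,\chi_n,\qquad\mathbf P=\frac{S\,\nu}{\nu(S)},\qquad\nu=\frac{F\mu}{\mu(F)},\qquad F=\avg{|\chi^*B\chi|^\beta},
\end{equation}
where $B_{ij}=\sqrt{c_ic_j}R_{ij}$.

To compare $\mu$ with the Gaussian measure, we perturb the variances. For $\theta\in\mathbb R$ and $|\zeta|\le1/8$ let
\begin{equation}\label{xi}
\xi_i=\tfrac13\theta^2c_i-\theta z_i+\zeta b_i,\qquad r_i=\frac1{1+\xi_i},\qquad T=1+\frac{\theta^2}{\ell^2}.
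\end{equation}
Put $u_i=|\theta|\sqrt{c_i}$, so that $u_i^2=\theta^2\omega b_i\le Tb_i$. Since $1-u+u^2/3\ge1/4$, we have
\begin{equation}\label{r}
\begin{gathered}
T^{-1}\lesssim r_i\le8,\qquad|r_i^{\pm1}-1|\le8T\epsilon_i,\\
|r_i-1-\theta z_i|\lesssim(\theta^2\omega+|\zeta|)\,b_i\le Tb_i .
\end{gathered}
\end{equation}
The last line follows from $r_i=1-\xi_i+\xi_i^2r_i$ if $u_i\le1$, and from $r_i\le8$ if $u_i>1$. The next two lemmas are proved in \ref{app-a} and \ref{app-b}.

\begin{lemma}\label{lem-dom}
The measure $\mu$ extends to a law of $(\chi,\theta,\zeta)$, with $|\zeta|\le1/8$, under which $\theta-y$ is a centred Gaussian variable of variance $2/\beta$ and $\mathrm{Var}\,\theta\gtrsim\ell^2$. Under this law the vector $g_i=\chi_i/\sqrt{r_i}$ satisfies
\begin{equation}\label{dom}
\mu\big(T^j|f(g)|\big)\le C_{j,p}\,\big(\EE|f|^p\big)^{1/p}
\end{equation}
for all measurable $f$, all $j\ge0$ and all $p>1$.
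\end{lemma}

\begin{lemma}\label{lem-quad}
Let $B$ be any self-adjoint matrix. Write its diagonal as $\lambda b+k$ with $k\cdot b=0$, and let $B^{\circ}$ be its off-diagonal part. Then for every $p\ge1$
\[
\|\chi^*B\chi\|_{L^p(\mu)}\asymp|\mathrm{Tr}\,B|+\|k\|_2+\ell|k\cdot z|+\|B^\circ\|_{\HS}.
\]
\end{lemma}

Together they describe the whole eigenvector.

\begin{theorem}\label{thm-rep}
At every admissible energy, an eigenvector with law $\mathbf P$ can be represented as
\[
\psi_n=\frac{\sqrt{v_nr_n}\,g_n}{\big(\sum_iv_ir_i|g_i|^2\big)^{1/2}},\qquad 0<r_n\le8,\qquad|r_n^{\pm1}-1|\le8T\epsilon_n .
\]
Here $\epsilon$ is deterministic with $\|\epsilon\|_4\le2$, and the pair $(T,g)$ satisfies \eqref{dom} with $\mathbf P$ in place of $\mu$. The bound \eqref{dom} also holds for $\nu$.
\end{theorem}

\begin{proof}
Apply Minkowski's inequality, and then Lemma~\ref{lem-quad} to each realization of $B$:
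\[
\|F\|_{L^p(\mu)}\le\avg{\|\chi^*B\chi\|_{L^{\beta p}(\mu)}^\beta}\le C_p\avg{\|\chi^*B\chi\|_{L^\beta(\mu)}^\beta}=C_p\,\mu(F).
\]
So $d\nu/d\mu$ is bounded in every $L^p(\mu)$, and H\"older's inequality transfers \eqref{dom} to $\nu$. As $\eta_i=r_ie_i$, it follows that
\begin{equation}\label{eta}
\nu(\eta_i^a)+\mu(\eta_i^a)\le C_a\qquad(a>-\beta/2).
\end{equation}
Hence $\nu(\eta_i)\asymp1$, $\nu(S)\asymp1$ and $\|S\|_{L^p(\nu)}\le C_p$. A second use of H\"older's inequality transfers \eqref{dom} to $\mathbf P$. The remaining claims are \eqref{scalebounds}, \eqref{exact} and \eqref{r}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By \eqref{r}, $\eta_n^q-m_q=(e_n^q-m_q)+O(T\epsilon_ne_n^q)$. Under $\EE$ the variables $e_n^q-m_q$ are independent and centred, so the Marcinkiewicz--Zygmund inequality bounds the $L^p$ norm of $\sum_nk_n(e_n^q-m_q)$ by $C_{p,q}\|k\|_2$. Theorem~\ref{thm-rep} then gives, for every $k\in\mathbb R^N$ and $p\ge1$,
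\begin{equation}\label{linear}
\Big\|\sum_nk_n(\eta_n^q-m_q)\Big\|_{L^p(\nu)}\lesssim\|k\|_2+\sum_n|k_n|\epsilon_n\lesssim\|k\|_{4/3}.
\end{equation}
A probability vector $k$ has $\|k\|_{4/3}\le(\max_nk_n)^{1/4}$. In particular $\|S-1\|_{L^p(\nu)}\lesssim\vm^{1/4}$.

From \eqref{exact} we have the first of the following two identities, and we take the second as a definition:
\[
\frac{I_q(n)}{v_n^q}=\frac{\nu(\eta_n^qS^{1-q})}{\nu(S)},\qquad\kappa_q=\frac{\nu(S^{1-q})}{\nu(S)}.
\]
By \eqref{eta} and $\sum_iv_i\ln\eta_i\le\ln S\le S$, the means $\nu(\ln\eta_n)$ and $\nu(\ln S)$ are bounded. Jensen's inequality shows that both displayed quantities are at least $1/C_q$, with no further condition.

Each of (i)--(iii) implies that
\begin{equation}\label{negS}
\|S^{1-q}\|_{L^p(\nu)}\le C_q\quad\text{for some }p=p(q)>1 .
\end{equation}
This is clear for $q\le1$, so let $q>1$. In case (i), choose $p$ with $a=p(q-1)<\beta/2$, and use $S^{-a}\le\sum_iv_i\eta_i^{-a}$ and \eqref{eta}. In case (ii), $v=c$ and $S=1$. In case (iii), $S\gtrsim S_0/T$ with $S_0=\sum_iv_ie_i$. By concavity of the logarithm,
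\[
\EE e^{-\lambda S_0}=\prod_i(1+2\lambda v_i/\beta)^{-\beta/2}\le\big(1+\lambda/(\beta q)\big)^{-\beta q}\qquad(\lambda>0).
\]
Thus $\EE S_0^{-a}\le C_{a,q}$ for $0<a<q$, and Theorem~\ref{thm-rep} gives \eqref{negS}.

Now \eqref{linear}, \eqref{negS} and H\"older's inequality yield
\[
\left|\sum_nk_n\left(\frac{I_q(n)}{v_n^q}-\kappa_qm_q\right)\right|
=\frac{\big|\nu\big(S^{1-q}\sum_nk_n(\eta_n^q-m_q)\big)\big|}{\nu(S)}\le C_q\|k\|_{4/3}.
\]
By duality the differences in brackets have $\ell^4$ norm at most $C_q$. Both terms of each difference are at least $1/C_q$, so the same holds for the differences of their logarithms. Also $|S^{1-q}-S|\le C_q|S-1|(1+S^{1-q})$, whence
\begin{equation}\label{kappa}
\nu|S^{1-q}-S|\le C_q\vm^{1/4}.
\end{equation}
This bounds $|\kappa_q-1|$ and completes the proof of (a).

For (b), let $k_n=v_n^q/\sum_iv_i^q$. The expectation in \eqref{total} equals
\[
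\nu(S)^{-1}\,\nu\Big|m_q^{-1}S^{1-q}\sum_nk_n(\eta_n^q-m_q)+S^{1-q}-S\Big| .
\]
Under (i) or (iii) it is at most $C_q\delta_q^{1/4}$, by \eqref{linear}--\eqref{kappa}. Otherwise $q>1$ and $\vm>1/(2q)$. Then $\sum_n|\psi_n|^{2q}\le1$, while $\sum_nv_n^q$ and $\delta_q$ are at least $1/C_q$, and the bound is trivial. The upper bound on $I_q$ follows because $\delta_q\le1$. The lower bound was proved above.
\end{proof}

Since $\|\epsilon\|_2\le1+\ell$, the same argument bounds the sum of the \emph{squares} in \eqref{main} by $C_q\ell^2$. As $\omega\ge N^{-1/2}$, this is at most $C_q/s^2$. The fourth power is therefore needed only for small $s$.

When all the $c_i$ are comparable, there are no exceptional sites.

\begin{theorem}\label{thm-all}
Consider a sequence of models and admissible energies with $N\to\infty$, such that $K^{-1}\le Nc_i\le K$ for all $i$ and a fixed $K$. Under $\nu$, any fixed number of components of $\chi$, at distinct sites that may depend on $N$, converge in law to independent standard Gaussian variables. If in addition $\vm\to0$, then for every $q>0$
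\[
\max_n\left|\frac{I_q(n)}{m_qv_n^q}-1\right|\to0 .
\]
\end{theorem}

The proof is in \ref{app-c}. The hypotheses hold if $E$, $d_i$, $w_i^{\pm1}$, $t$ and $s^{\pm1}$ are bounded, which is the regime of $N$-independent parameters in \cite{TO}. They also allow $s=0$. For example, $W=1$ and $D=0$ give $c_n=v_n=1/N$ for all $|E|\le2$, and we recover the classical moments $m_qN^{-q}$.

Finally, the form of Theorem~\ref{thm-main}(a) is optimal in two respects; see \ref{app-d}.

\begin{proposition}\label{prop-sharp}
(a) For $q\ge1+\beta/2$ the bound \eqref{main} fails without a further condition such as (ii) or (iii), already for $N=2$.

(b) For $\beta=2$, $q=1$ and $W=1$, the power $4$ in \eqref{main} cannot be replaced by a smaller one.
\end{proposition}

The example for (b) lies near a cusp. That eigenvector overlaps fluctuate anomalously there was found by Erd\H{o}s, Henheik and Riabov \cite{EHR}.

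\section{The multiplicative model with random $W$}\label{sec-random}

We now take $D=0$, $E=1$ and independent centred Gaussian $w_i$ with standard deviation $\sigma=N^\gamma$. For this model \cite{TO} predicts the fractal dimension $1-\gamma$ when $0<\gamma<1$, and expects localization when $\gamma>1$. The moments $I_q$ are computed for a given realization of $W$, and the limits below refer to the randomness of $W$.

\begin{theorem}\label{thm-rp}
Let $\beta\in\{1,2\}$, $\gamma>0$ and $\bar\gamma=\min(\gamma,1)$.

(a) For every $q>0$, in probability,
\[
-\frac{\ln I_q}{\ln N}\to\begin{cases}(q-1)(1-\bar\gamma),&q\ge1/2,\\ q(1+\bar\gamma)-1,&q\le1/2.\end{cases}
\]

(b) If $\gamma<1$, then in probability
\[
I_q=(1+o(1))\,m_q\times\begin{cases}\dfrac{\Gamma(q-1/2)}{\pi^{q/2}\,\Gamma(q)}\left(\dfrac\sigma N\right)^{q-1},&q>1/2,\\[3mm]
\dfrac{\Gamma(1/2-q)}{\pi^{(q+1)/2}}\,N^{1-q}\sigma^{-q},&0<q<1/2.\end{cases}
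\]

(c) Let $\gamma\ge1$ and let $\{p_j\}$ be a Poisson process on $\mathbb R$ of intensity $(2\pi)^{-1/2}$. Let $v^\infty$ be the probability vector proportional to $p_j^2/(1+p_j^4)$ if $\gamma=1$, and to $p_j^{-2}$ if $\gamma>1$. Then for $q>1$, in distribution,
\begin{equation}\label{loclimit}
I_q\to\EE\,\frac{\sum_j(v_j^\infty e_j)^q}{\big(\sum_jv_j^\infty e_j\big)^{q-1}},
\end{equation}
where $\EE$ acts only on the independent variables $e_j=|g_j|^2$.
\end{theorem}

\begin{proof}
The empirical distribution of the $w_i^{-2}$ tends to $\delta_0$ in probability. So the right side of \eqref{complex} tends to $-1/(t+\mathrm is)$, uniformly near $t+\mathrm is=\mathrm i$. By Rouch\'e's theorem, $E=1$ is admissible with probability tending to one, and $(t,s)\to(0,1)$. Then $\Delta_n=(1+o(1))(1+w_n^4)$ uniformly in $n$, and
\[
v_n=(1+o(1))\frac{f(w_n)}{\Sigma_1},\qquad f(w)=\frac{w^2}{1+w^4},\qquad\Sigma_q=\sum_if(w_i)^q .
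\]

Suppose first that $q<1/2$. Then $\sigma^{2q}f(\sigma x)^q$ increases to $|x|^{-2q}$ as $\sigma\to\infty$, and this limit is integrable for the standard normal law. The law of large numbers gives, for every $\gamma>0$,
\begin{equation}\label{smallq}
\Sigma_q\sim N\sigma^{-2q}\,2^{-q}\,\Gamma(1/2-q)/\sqrt\pi .
\end{equation}
If $q>1/2$ and $\gamma<1$, the mean of $\Sigma_q$ diverges and dominates its variance, since $0\le f\le1$. Hence
\[
\Sigma_q\sim\frac N{\sigma\sqrt{2\pi}}\int_{-\infty}^\infty f(w)^q\,dw=\frac N\sigma\,\frac{\Gamma(q-1/2)}{2^q\,\Gamma(q)} .
\]
For $\gamma<1$ all these sums diverge, so $\delta_q\to0$, and Theorem~\ref{thm-main}(b) proves (b).

Now let $\gamma\ge1$. The points $p_i^N=Nw_i/\sigma$ converge to the Poisson process, and
\[
(\sigma/N)^2f(w_i)=\frac{(p_i^N)^2}{(N/\sigma)^4+(p_i^N)^4}\le(p_i^N)^{-2}.
\]
For $q>1/2$, the points with $|p_i^N|>L$ contribute $O(L^{1-2q})$ to the mean of $(\sigma/N)^{2q}\Sigma_q$. Therefore this sum has a finite positive limit in distribution, and the decreasing rearrangement of $v$ converges in distribution in $\ell^1$ to that of $v^\infty$. Together with \eqref{smallq}, this shows that $\sum_nv_n^q$ is of order $1$ in probability for $q>1/2$, and of order $N^{1-2q}$ for $q<1/2$. The first bound in \eqref{total}, and (b), prove (a) for $q\neq1/2$. The case $q=1/2$ follows because $I_q$ is monotone in $q$.

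For (c), note that $(Nc_i)^{-1}=(w_i^{-2}-t)^2+s^2$ and that $\max_iw_i^{-2}$ is tight. So the smallest constant $K$ allowed in Theorem~\ref{thm-all} is tight. By passing to subsequences and using Skorokhod's representation, we may assume that $K$ is bounded and that $v\to v^\infty$ in $\ell^1$. By \eqref{exact},
\[
I_q=\frac{\nu\big(\Phi((v_j\eta_j)_j)\big)}{\nu(S)},\qquad\Phi(\lambda)=\frac{\sum_j\lambda_j^q}{(\sum_j\lambda_j)^{q-1}} .
\]
The function $\Phi$ is $2q$-Lipschitz on the nonnegative cone of $\ell^1$. By \eqref{eta}, keeping only the $L$ largest $v_j$ changes the numerator and the denominator by $O(\sum_{j>L}v_j)$. Theorem~\ref{thm-all} applies to these $L$ sites, and \eqref{eta} gives uniform integrability. Letting $N\to\infty$ and then $L\to\infty$, we get $\nu(S)\to1$ and \eqref{loclimit}.
\end{proof}

For $\beta=2$ and integer $q\ge2$, the expression in (b) agrees with that of \cite{TO}, including the prefactor. Below $q=1/2$ there is a second branch, as in the additive model \cite{KKCA,FSS}. Part (c) proves the expected localization, in the sense that $I_q$ stays of order one, and it includes the transition point. The limit \eqref{loclimit} is almost surely smaller than $1$ and is the same for all $\gamma>1$. Thus the eigenvector does not collapse onto a single site, however large $\gamma$ is.

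\section{Conclusions}\label{sec-concl}

For the Gaussian matrices \eqref{model}, the existence of a saddle point is enough to compare an eigenvector with a Gaussian vector, with absolute constants. This determines the total moments up to a constant factor for all $W$, $D$ and $N$. Under the conditions of Theorem~\ref{thm-main}(a) it also controls the local moments, with an optimal summability exponent. For the multiplicative model it gives the scaling exponents on both sides of the localization transition.

Several questions remain. Theorem~\ref{thm-main} bounds the number of exceptional sites without locating them; we expect them to be among the sites where $b_n$ is not small. We have not treated energies without a saddle point, or the accuracy of the saddle-point density of states. Non-Gaussian entries and Wishart matrices would require a substitute for Eq.~\eqref{KR}.

\appendix

\section{Comparison with the Gaussian measure}\label{app-a}

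We prove Lemma~\ref{lem-dom}. Linearize $y^2$ in \eqref{mu} by defining the finite measure
\[
\tilde\mu(d\chi,d\theta)=\ell^{-1}\,\delta(V_b)\,e^{\frac\beta2(\theta y-\theta^2/2)}\,\mathcal G(d\chi)\,d\theta,
\]
where $\mathcal G$ is the standard Gaussian law. Its $\chi$-marginal is proportional to $\mu$. Given $\chi$, the variable $\theta-y$ is centred Gaussian with variance $2/\beta$. On $V_b=0$ we have $\theta y=-\sum_i\xi_i(\eta_i-1)$ for every $\zeta$. So for any choice of $\zeta$, which may depend on $\theta$, the substitution $\chi_i=\sqrt{r_i}g_i$ turns $\tilde\mu$ into
\begin{equation}\label{tilted}
\ell^{-1}e^{-\beta J(\theta,\zeta)/2}\,\delta(U_{\theta,\zeta})\,\mathcal G(dg)\,d\theta,
\end{equation}
where
\[
U_{\theta,\zeta}=\sum_ib_i(r_ie_i-1),\qquad J=\frac{\theta^2}2-\sum_ih(\xi_i),\qquad h(\xi)=\xi-\ln(1+\xi).
\]
We shall twice use the following consequence of $0\le b_i\le1$ and $\|b\|_2=1$:
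\begin{equation}\label{min}
\sum_i\min(\lambda^2b_i^2,\lambda b_i)\ge\lambda\qquad(\lambda\ge1).
\end{equation}

\emph{Step 1: the action.} Let $\alpha_i=\mathrm{sgn}(\theta)z_i/\sqrt{c_i}$, so that $1-\alpha_i^2=Ns^2c_i$ for $\theta\ne0$. Since $\sum_iu_i^2=\theta^2$,
\[
J(\theta,0)=\sum_ij(u_i,\alpha_i),\qquad j(u,\alpha)=u^2/2-h(u^2/3-u\alpha).
\]
The function $j$ is concave in $\alpha\in[-1,1]$, and direct calculation gives
\[
j(u,0)\ge\frac{u^2}6,\qquad\partial_uj(u,\pm1)=\frac{u^3}{9(1\mp u+u^2/3)}.
\]
The coefficient $1/3$ in \eqref{xi}, suggested by the standard proof of Pinsker's inequality, was chosen to produce this cancellation. Interpolating between $\alpha=0$ and $\alpha=\pm1$, we get $j\gtrsim\min(u^4,u^2)+(1-\alpha^2)u^2$. By \eqref{min},
\begin{equation}\label{Jlow}
J(\theta,0)\ge C^{-1}\big(\theta^2\omega+\theta^2Ns^2\omega^2-1\big).
\end{equation}
For $u\le1$, Taylor's formula gives $j=(1-\alpha^2)(u^2/2+\alpha u^3/3)+O(u^4)$. Consequently
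\begin{equation}\label{Jup}
J(\theta,0)\lesssim\theta^2Ns^2\omega^2+\theta^4\omega^2\le2\qquad(|\theta|\le\ell).
\end{equation}
By \eqref{r}, $\partial_\zeta J=\sum_ib_i(r_i-1)=\theta\,b\cdot z+O(1+\theta^2\omega)$. Fix a small absolute constant $\zeta_0>0$. Let $\mathcal I_\theta=[\zeta_0,2\zeta_0]$ if $\theta\,b\cdot z\ge0$, and $\mathcal I_\theta=[-2\zeta_0,-\zeta_0]$ otherwise. For $\zeta\in\mathcal I_\theta$ we gain at least $\zeta_0|\theta\,b\cdot z|$, and the error is absorbed by \eqref{Jlow}. Hence
\begin{equation}\label{coercive}
J(\theta,\zeta)\ge\frac{|\theta|}{C\ell}-C\qquad(\zeta\in\mathcal I_\theta).
\end{equation}
We define the extension of $\mu$ by normalizing $\tilde\mu$ and taking $\zeta$ uniform in $\mathcal I_\theta$, given $(\chi,\theta)$.

\emph{Step 2: a lower bound.} We compute the $\theta$-marginal of $\tilde\mu$ from \eqref{tilted} with $\zeta=0$. Let $|\theta|\le\varepsilon_0\ell$, where $\varepsilon_0$ is a small absolute constant. By \eqref{r}, $r_i=1+O(\varepsilon_0)$ and $\EE U_{\theta,0}=O(\varepsilon_0)$.

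The centred variable $U'=\sum_ib_ir_i(e_i-1)$ has variance $\asymp1$ and a bounded fourth moment. Its positive and negative parts therefore both have mean $\asymp1$. So $U'$ falls in each of the intervals $\pm[1/C,C]$ with probability $\gtrsim1$. A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal \cite{Yam}. Thus the density of $U'$ is $\gtrsim1$ throughout $[-1/C,1/C]$.

For small $\varepsilon_0$ this gives $\EE\,\delta(U_{\theta,0})\gtrsim1$. By \eqref{Jup}, the $\theta$-marginal of $\tilde\mu$ has density $\gtrsim1/\ell$ on $[-\varepsilon_0\ell,\varepsilon_0\ell]$. In particular $\tilde\mu(1)\gtrsim1$.

\emph{Step 3: an upper bound.} Put
\[
U=\sum_ib_i(e_i-1),\qquad Z=\sum_ib_i^2e_i,\qquad\Lambda=\sum_ib_iz_ie_i .
\]
Fix $g$ and an integer $L\ge1$, and restrict $\theta$ to the shell $L-1\le|\theta|/\ell<L$. We integrate the delta function in \eqref{tilted} over $\zeta$. By \eqref{r},
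\[
-\partial_\zeta U_{\theta,\zeta}=\sum_ib_i^2r_i^2e_i\gtrsim L^{-4}Z,\qquad|U_{\theta,\zeta}-U-\theta\Lambda|\le Z':=CL^2Z,
\]
where we take $C\ge1$. There is at most one zero in $\zeta$, and
\[
\int_{\mathcal I_\theta}\delta(U_{\theta,\zeta})\,d\zeta\lesssim\frac{L^4}Z\,\mathbf 1\{|U+\theta\Lambda|\le Z'\}.
\]
The set of $|\theta|\le L\ell$ with $|U+\theta\Lambda|\le Z'$ has length at most $6L\ell Z'/(Z'+|U|)$. This is trivial if $|U|\le2Z'$. If $|U|>2Z'$ and the set is not empty, then $|\Lambda|\ge|U|/(2L\ell)$, and the length is at most $2Z'/|\Lambda|\le4L\ell Z'/|U|$. With \eqref{coercive} we conclude that
\begin{equation}\label{shell}
\tilde\mu\big(|f(g)|\,\mathbf 1\{L-1\le|\theta|/\ell<L\}\big)\lesssim L^7e^{-L/C}\,\EE\frac{|f|}{Z+|U|}.
\end{equation}

\emph{Step 4: negative moments.} The derivative of $u+\ln(1-u+u^2)$ is $(u+u^2)/(1-u+u^2)\ge\min(u,1)$ for $u\ge0$. So this function is at least $\frac12\min(u^2,u)$. For $\lambda\ge1$, Markov's inequality and \eqref{min} give
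\[
\begin{aligned}
\mathcal G\big(Z+|U|\le\lambda^{-2}\big)&\le e^\beta\,\EE e^{\frac\beta2(\lambda U-\lambda^2Z)}\\
&=e^\beta\prod_i\left[e^{\lambda b_i}(1-\lambda b_i+\lambda^2b_i^2)\right]^{-\beta/2}\le e^{\beta-\beta\lambda/4}.
\end{aligned}
\]
Thus $\EE(Z+|U|)^{-p}\le C_p$ for all $p>0$. Apply H\"older's inequality in \eqref{shell}, and sum over $L$ using $T\le2L^2$. Since $\tilde\mu(1)\gtrsim1$, this proves \eqref{dom}. Taking $f=1$ also shows that $\tilde\mu(1)\lesssim1$, so Step 2 gives $\mathrm{Var}\,\theta\gtrsim\ell^2$. \qed

\section{Moments of quadratic forms}\label{app-b}

We prove Lemma~\ref{lem-quad}. Norms of random variables are taken in $L^p(\mu)$, and products of vectors are componentwise. Write
\[
[k]=\sum_ik_i\eta_i,\qquad\|k\|_*=\|k\|_2+\ell|k\cdot z| .
\]

\emph{Step 1: upper bounds for diagonal forms.} By \eqref{r}, for every $k\in\mathbb R^N$,
\[
V_k=\theta\,k\cdot z+\sum_ik_i(e_i-1)+\theta\sum_ik_iz_i(e_i-1)+O\Big(T\sum_i|k_i|b_ie_i\Big).
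\]
Lemma~\ref{lem-dom} and \eqref{scalebounds} imply
\begin{equation}\label{V}
\|V_k-\theta\,k\cdot z\|_{L^p}\lesssim\|k\|_2,\qquad\|V_k\|_{L^p}\lesssim\|k\|_*,\qquad\|y\|_{L^p}\lesssim\ell .
\end{equation}
They also give $\ell\|kz\|_*\le2\|k\|_2$. Since $[kz]=k\cdot z+V_{kz}$, we obtain
\begin{equation}\label{ykz}
\|y\,[kz]\|_{L^p}\lesssim\|k\|_* .
\end{equation}
Lemma~\ref{lem-dom} and \eqref{r} also show that $\|\eta_i\|_{L^p}\lesssim1$ and $\mu(\eta_i^{-1/4})\lesssim1$. By the Cauchy--Schwarz and Jensen inequalities, $\mu(\eta_i\eta_j)\asymp1$.

\emph{Step 2: a lower bound for diagonal forms.} We claim that
\begin{equation}\label{var}
\mathrm{Var}\,V_k\gtrsim\|k\|_*^2\qquad\text{if }k\cdot b=0.
\end{equation}
Let $Y_k=\frac12\sum_ik_i\,\chi_i\cdot\nabla_{\chi_i}$, so that $Y_k\eta_i=k_i\eta_i$. Let $\dv$ be the divergence with respect to the weight $\exp(-\beta|\chi|^2/2+\beta y^2/4)$. Then
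\[
\dv Y_k=\tfrac\beta2\big(y\,[kz]-V_k\big).
\]
If a polynomial vector field satisfies $YV_b\equiv0$, integration by parts on the ellipsoid gives
\begin{equation}\label{ibp}
\mu(Yf+f\dv Y)=0
\end{equation}
for Lipschitz $f$. The field $Y=[b^2]Y_k-[bk]Y_b$ has this property, and on $V_b=0$
\[
\dv Y=\tfrac\beta2\Big([b^2]\big(y[kz]-V_k\big)-[bk]\,y[bz]\Big).
\]
As $\|b\|_*\le2$, the bounds \eqref{V} and \eqref{ykz} give $\|\dv Y\|_{L^2}\lesssim\|k\|_*$. On the other hand,
\[
YV_k=[b^2][k^2]-[bk]^2=\sum_{i<j}\eta_i\eta_j(b_ik_j-b_jk_i)^2,
\]
and $\sum_{i<j}(b_ik_j-b_jk_i)^2=\|k\|_2^2$. Taking $f=V_k-\mu(V_k)$ in \eqref{ibp}, we find
\[
\|k\|_2^2\lesssim\mu(YV_k)\lesssim\|k\|_*\,(\mathrm{Var}\,V_k)^{1/2}.
\]
This proves \eqref{var} when $\ell|k\cdot z|$ is at most a large constant times $\|k\|_2$. In the opposite case \eqref{var} follows from the first bound in \eqref{V} and $\mathrm{Var}\,\theta\gtrsim\ell^2$.

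\emph{Step 3: general forms.} On the ellipsoid,
\[
Q:=\chi^*B\chi=\mathrm{Tr}\,B+V_k+\chi^*B^\circ\chi .
\]
Under $\mu$, the signs or phases of the $\chi_i$ are uniform and independent, given the moduli. Hypercontractivity for polynomials in random signs \cite[Ch.~9]{OD}, followed by Minkowski's inequality, gives for $p\ge2$
\[
\|\chi^*B^\circ\chi\|_{L^p}^2\lesssim\Big\|\sum_{i\ne j}|B_{ij}|^2\eta_i\eta_j\Big\|_{L^{p/2}}\lesssim\|B^\circ\|_{\HS}^2 .
\]
With \eqref{V}, this is the upper bound of the lemma. Averaging over the phases also gives
\[
\mu(Q^2)=\mu\big((\mathrm{Tr}\,B+V_k)^2\big)+\frac2\beta\sum_{i\ne j}|B_{ij}|^2\mu(\eta_i\eta_j).
\]
Hence $\|Q\|_{L^2}\gtrsim\|k\|_*+\|B^\circ\|_{\HS}$ by \eqref{var}, and $\|Q\|_{L^2}\ge|\mathrm{Tr}\,B|-C\|k\|_*$. This is the lower bound for $p=2$. The inequality $\|Q\|_{L^2}^3\le\|Q\|_{L^1}\|Q\|_{L^4}^2$ extends it to all $p\ge1$. \qed

\section{Gaussian components at every site}\label{app-c}

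We prove Theorem~\ref{thm-all}. In this appendix constants may depend on $K$. We have $\omega\asymp N^{-1/2}$, $\ell\lesssim N^{1/4}$, $|z_i|\lesssim N^{-1/2}$ and $|\tau|+|a_i|\lesssim N^{1/2}$.

\emph{Step 1: one column of the adjugate is negligible.} Let $R_n$ be the $n$th column of $R$. We show that, uniformly in $n$,
\begin{equation}\label{column}
\avg{|R_n|^\beta}=o\big(\avg{\|R\|_{\HS}^\beta}\big).
\end{equation}
Let $M'$ be $M$ with row and column $n$ deleted, and let $\mathbf h$ be the deleted column without its diagonal entry. Put $G=M'^{-1}$, $\Theta=M_{nn}-\mathbf h^*G\mathbf h$ and $\mathbf u=(1,-G\mathbf h)$. Schur's formula gives
\[
R=\det M'\,\big(\Theta\,(0\oplus G)+\mathbf u\mathbf u^*\big).
\]
Thus $|R_n|=|\det M'||\mathbf u|$ and $\|R\|_{\HS}\ge|\det M'||\Theta|\,\Xi$. Here $\Xi$ is the Hilbert--Schmidt distance from $G$ to the matrices of rank at most one. Given $M'$, the variance of $\Theta$ is $\frac2\beta(1+\|G\|_{\HS}^2)$, which is $2/\beta$ times the mean of $|\mathbf u|^2$. The $L^1$ and $L^2$ norms of a Gaussian polynomial of degree two are comparable, so
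\begin{equation}\label{Xi}
\avg{|R_n|^\beta\,\Xi^\beta}\lesssim\avg{\|R\|_{\HS}^\beta}.
\end{equation}

For fixed $\varepsilon>0$ we have
\[
\Xi^2\ge\mathrm{Tr}\,(M'^2+N\varepsilon^2)^{-1}-(N\varepsilon^2)^{-1}.
\]
By Pastur's theorem \cite{Pas}, applied along subsequences, the mean of this trace is $\mathrm{Im}\,m/\varepsilon+o(1)$. Here $m$ is the solution in the upper half-plane of
\[
m=\frac1N\sum_i\frac1{\hat a_i-\Omega},\qquad\Omega=m+\mathrm i\varepsilon,\quad\hat a_i=\frac{a_i}{\sqrt N}.
\]
The point $\Omega_0=-t+\mathrm is$ solves the same equation with $\varepsilon=0$, and $|\hat a_i-\Omega_0|^{-2}=Nc_i$. Put
\[
\varrho^2=\frac1N\sum_i|\hat a_i-\Omega|^{-2}=\frac{\mathrm{Im}\,m}{\mathrm{Im}\,m+\varepsilon}.
\]
Subtracting the two equations and using the Cauchy--Schwarz inequality gives $(1-\varrho)|\Omega-\Omega_0|\le\varepsilon$. The bound $Nc_i\le K$ gives $1-\varrho\le\sqrt K|\Omega-\Omega_0|$. Hence $(1-\varrho)^2\le\sqrt K\varepsilon$, and $\mathrm{Im}\,m/\varepsilon\to\infty$ as $\varepsilon\to0$, uniformly in $N$.

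The trace is a $C_\varepsilon/N$-Lipschitz function of $X$ in the Hilbert--Schmidt norm. By Gaussian concentration, for each fixed $L$ the event $\Xi\le L$ has probability at most $e^{-N^2/C_L}$ for large $N$. Also $\avg{|R_n|^{2\beta}}\le e^{CN\ln N}$, since $\|R\|\le\|M\|^{N-1}$. Integrating out the diagonal entries one at a time gives $\avg{\|R\|_{\HS}^\beta}\ge\avg{|\det M'|^\beta}\ge C^{-N}$. So the event $\Xi\le L$ is negligible in \eqref{column}. By \eqref{Xi}, its complement contributes $O(L^{-\beta})\avg{\|R\|^\beta_{\HS}}$. As $L$ is arbitrary, \eqref{column} follows.

\emph{Step 2: Stein's equation.} Let $x$ be the real or imaginary part of $\chi_n$, and let $\mathbf 1=(1,\dots,1)$. In the notation of \ref{app-b}, the field $Y=[c]\,\partial_x-2c_nxY_{\mathbf 1}$ satisfies $YV_b\equiv0$. On the ellipsoid, by \eqref{V} and \eqref{ykz},
\[
\dv Y=\beta x(yz_n-1)+c_nx-\beta c_nx\big(y[z]-V_{\mathbf 1}\big)=-\beta x+O(N^{-1/4})
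\]
in every $L^p(\mu)$, and hence in every $L^p(\nu)$. For $Q=\chi^*B\chi$, with $B$ as in \eqref{exact}, we have $|YQ|\le2|(B\chi)_n|+2c_n|xQ|$. Furthermore,
\[
\|(B\chi)_n\|_{L^2(\mu)}\lesssim|R_n|/N,\qquad\|Q\|_{L^\beta(\mu)}\gtrsim\|B\|_{\HS}\asymp\|R\|_{\HS}/N .
\]
The second bound follows from Lemma~\ref{lem-quad}, because $\sum_ib_i=1/\omega$ implies $|\lambda|\le\omega(|\mathrm{Tr}\,B|+\sqrt N\|k\|_2)$. H\"older's inequality and \eqref{column} now give
\[
\avg{\mu\big(|Q|^{\beta-1}|(B\chi)_n|\big)}=o(\mu(F)).
\]

Let $f$ be a bounded smooth function of the chosen components, with bounded gradient. Apply \eqref{ibp} to $f|Q|^\beta$, average over $\tilde H$, and divide by $\mu(F)$. The result is
\[
\nu(\partial_xf-\beta xf)\to0 .
\]
By \eqref{eta} the chosen components have bounded moments, so every limit law satisfies these equations exactly. Taking $f$ to be a plane wave identifies the limit as standard Gaussian.

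If $\vm\to0$, then $S\to1$ in every $L^p(\nu)$, and \eqref{negS} holds for large $N$. By uniform integrability, $\nu(\eta_n^qS^{1-q})/\nu(S)\to m_q$ along every sequence of sites. \qed

\section{Two examples}\label{app-d}

We prove Proposition~\ref{prop-sharp}.

(a) Take $N=2$, $D=0$ and $E=0$. Then $(t,s)=(0,1)$, $v_n\propto w_n^{-2}$ and $A=0$, so $\phi$ is uniform under $\nu$. Let $v_2\to0$. The ratio $I_q(1)/v_1^q$ stays bounded, while
\[
I_q(2)/v_2^q=\nu\big(\eta_2^q(v_1\eta_1+v_2\eta_2)^{1-q}\big).
\]
Here $\eta_2=2-\eta_1$, and the density of $\eta_1$ near zero is of order $\eta_1^{\beta/2-1}$. By Fatou's lemma the last expression diverges for $q\ge1+\beta/2$.

(b) Let $\beta=2$, $W=1$ and $N$ be even. Let half of the $d_i$ equal $1$ and the rest $-1$. Take $E=\mathcal EN^{-3/4}$ with a small fixed $\mathcal E>0$, and put $x=\sqrt NE$. In the variable $\zeta=E-t-\mathrm is$, Eq.~\eqref{complex} reads $\zeta^3=-E(1-\zeta^2)$. It has a root $\zeta\sim E^{1/3}e^{-\mathrm i\pi/3}$. So $E$ is admissible, and by \eqref{saddle}
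\begin{equation}\label{predicted}
\sum_nd_nv_n=E-2t\sim\mathcal E^{1/3}N^{-1/4}.
\end{equation}

We compare this with the exact mean of $\mathcal T=N^{1/4}\phi^*D\phi$. Under the uniform law, $\mathcal T$ has density proportional to $(1-\mathcal T^2/\sqrt N)_+^{N/2-1}$. The exponential in \eqref{KR} is proportional to $\exp(\sqrt N\mathcal T^2/2+\mathcal{ET})$. The product of the two tends to $e^{-\mathcal T^4/4+\mathcal{ET}}$, and is at most $e^{1-\mathcal T^4/8+\mathcal{ET}}$ for $N\ge4$.

The compression of $\sqrt ND$ to $\phi^\perp$ has characteristic polynomial $P(\lambda)=(\lambda^2-N)^{N/2-1}(\lambda+N^{1/4}\mathcal T)$. The duality formula for GUE characteristic polynomials, in the form \cite[Eq.~(3.5)]{FSS}, gives
\[
\avg{|\det M_\perp|^2}\propto\iint(u_1-u_2)^2\prod_{j=1}^2e^{-u_j^2/2}P(x+\mathrm iu_j)\,du_j .
\]
Shift $u_j\to u_j+\mathrm ix$ and rescale by $N^{1/4}$. Up to a factor independent of $\mathcal T$, the integral tends to
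\[
F_{\mathcal E}(\mathcal T)=\iint(u_1-u_2)^2\prod_{j=1}^2e^{-u_j^4/4-\mathrm i\mathcal Eu_j}(\mathcal T+\mathrm iu_j)\,du_j .
\]
The coefficients of these quadratic polynomials in $\mathcal T$ converge, because the rescaled weights are bounded by $e^{-\min(u^4,u^2)/C}$. With $M_j=\int u^je^{-u^4/4}du$ we have $F_0(\mathcal T)=2M_0M_2\mathcal T^2+2M_2^2$, which is even and positive.

Hence $\mathbf E\mathcal T$ tends to the mean $\overline{\mathcal T}(\mathcal E)$ of the density proportional to $e^{-\mathcal T^4/4+\mathcal{ET}}F_{\mathcal E}(\mathcal T)$. This mean is smooth near $\mathcal E=0$ and vanishes there. So we can fix $\mathcal E$ with $\overline{\mathcal T}(\mathcal E)\ne\mathcal E^{1/3}$. Both $I_1(n)$ and $v_n$ depend only on $d_n$ and sum to one. By \eqref{predicted},
\[
\ln\frac{I_1(n)}{v_n}=d_n\big(\overline{\mathcal T}(\mathcal E)-\mathcal E^{1/3}+o(1)\big)N^{-1/4}.
\]
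The two signs occur equally often. For any choice of $\kappa_1$, the sum of the $p$th powers in \eqref{main} is therefore at least of order $N^{1-p/4}$, which diverges for $p<4$. \qed

\end{document}
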